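\documentclass[11pt]{article}
\usepackage[title]{appendix}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\cL}{\mathcal L}
\newcommand{\1}{\mathbf 1}
\newcommand{\wbar}{\bar w}
\newcommand{\Del}{\Delta_0}
\newcommand{\Lb}{\bar\ell}
\newcommand{\rb}{\bar r}

\title{When the More Confident Source Decides\\[0.25em]
\large Short Proofs for Accountability under Sequential Review}
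\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An analyst's hidden effort determines how often a binary report is right, and her pay depends on a record left by later reviewers. Ye (2026a) shows that if accuracy is the same in both states and effort acts only through the report, the incentive value of any record is the gain in accuracy times the distance between the record's laws after a right and a wrong report. This paper reads that theorem off a single mixture identity. It then gives short proofs of Ye's three companion theorems on chains in which each Bayesian reviewer sees only her predecessor and a private signal, with a uniform prior and symmetric signals. Each reviewer follows the more confident of her two sources, and one inequality between successive gains in accuracy shows that a contestable report is washed out. The proofs use no signal densities, no differentiation, and no result of the original paper.
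\end{abstract}

\section{Introduction}\label{sec:introduction}

A resident reads a scan before senior physicians sign off, and a field auditor drafts a finding before partners issue an opinion. In each case the organization wants to reward the first person's care, but the evidence available for doing so has passed through other hands.

\citet{Ye2026a} models this problem with a binary state, an analyst whose hidden effort raises the accuracy of a first report, and a sequence of reviewers. That paper's main result, the initial-report decomposition, assumes that accuracy is the same in both states and that effort affects review only through the report. It expresses the incentive value of every record as a product of two terms. One is the effect of effort on accuracy. The other measures how well the record tells a correct first report from a mistaken one.

Three further theorems apply the decomposition to a \emph{memory-1} chain, where the prior is uniform, signals are symmetric, and each reviewer sees only the preceding action and her own signal. If some signals can overturn the first report, the correctness of the final action gradually stops reflecting effort, while agreement between the first and last actions reflects it more and more. Agreement is the stronger measure once review repairs more than half of the initial mistakes.

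This paper proves all four theorems in full by a shorter route, which has three steps.

The first step is to decompose the whole experiment before choosing a record. Run the review once with the report forced to be right and once with it forced to be wrong. Effort sets the odds between these two runs, and the main theorem follows by subtraction.

The second step is to describe a signal by its \emph{confidence} $p$, the posterior probability of the state it favors. In the memory-1 chain, a reviewer whose predecessor has accuracy $r_t$ acts on her own signal when $p>r_t$ and copies otherwise. Accuracy therefore obeys
\[
  r_{t+1}=\EE\max\{p,r_t\}.
\]

The third step compares successive gains $g_t=r_{t+1}-r_t$. The recursion gives at once
\[
  g_{t+1}\ge\PP(p\le r_t)\,g_t .
\]
The product of these probabilities is the chance that every reviewer defers, and it is also the fraction of the effort effect that reaches the final action. Gains in accuracy have a finite sum, so when the first gain is positive the product must vanish.

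The original proof of the decomposition takes only a paragraph, and the saving there is accordingly modest. Most of the saving comes in the memory-1 theorems, where the last two steps replace a density identity, the differentiation of a learning map, and a mean value argument.

Section~\ref{sec:literature} discusses earlier work, and Section~\ref{sec:example} illustrates the argument. Section~\ref{sec:model} sets out the model. Section~\ref{sec:records} states the main theorem, and Sections~\ref{sec:memory1} and~\ref{sec:hidden} treat the memory-1 chain. Section~\ref{sec:discussion} compares the proofs, and Section~\ref{sec:conclusion} concludes. The appendices contain every proof.

\section{Related literature}\label{sec:literature}

The model and the four theorems belong to \citet{Ye2026a}. Theorems~\ref{thm:decomposition}, \ref{thm:monotonicity}, \ref{thm:repair} and~\ref{thm:duality} below correspond to Theorems 5.4, 7.4, 7.8 and 7.10 of that paper's July 2026 version, to which all comparisons refer. A later revision, \citet{Ye2026b}, replaces the chain by a single manager and studies costly records. I know of no other proof of the July results. Several elementary steps are retained from the original: the affine recursion for a hidden deviation, the formulas for the branch probabilities, the averaging of wages over symmetric cells, and the observation that the two endpoint records differ only after a mistaken report.

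On the contracting side, an outcome law that mixes two fixed laws with effort-dependent weights is the spanning condition of \citet{GrossmanHart1983}; see also \citet{HartHolmstrom1987}. The proof of the main theorem amounts to recognizing that the model's assumptions are this condition, imposed on the entire review history.

On the learning side, \citet{CelenKariv2004} and \citet{Lobel2007} study agents who observe only an immediate predecessor. Following the more confident source is the symmetric form of their cutoff rules, and the convergence of accuracy is familiar from this literature. That accuracy rises because an agent can always imitate is the improvement argument of \citet{Acemoglu2011}. The recursion $r\mapsto\EE\max\{p,r\}$ is also the value recursion of the Cayley--Moser stopping problem \citep{Moser1956}. I claim no novelty for these ingredients. The contribution is their use to shorten the proof of washout.

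\section{A simple example: deference and washout}\label{sec:example}

Suppose reviewers expect the first report to be right with probability $0.7$. Each receives an opinion together with a confidence $p$, drawn uniformly from $[0.5,0.9]$, and the opinion is right with probability $p$.

The first reviewer defers when $p\le0.7$, which happens half the time. Otherwise she follows her own opinion, whose average accuracy is then $0.8$. Accuracy rises to $0.75$, a gain of $0.05$. Only half of any secret change in the report's accuracy reaches her action, because the report is irrelevant when she follows her own opinion.

The second reviewer faces the same problem as the first, with a source that is better by $0.05$. She could use the first reviewer's rule and pass on half of that improvement, so her own gain is at least $0.025$. Her actual gain is $0.028125$. The same comparison applies at every stage. A chain that kept transmitting a fixed share of the analyst's effort would keep gaining a fixed amount of accuracy, which is impossible.

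\section{Model and contractible records}\label{sec:model}

\subsection{State, effort, and the initial report}

The state $\theta$ is uniform on $\{-1,+1\}$. A risk-neutral analyst privately chooses effort $e\in\{H,L\}$, where $H$ costs $\kappa>0$ more than $L$. Her work produces a report $a_0\in\{-1,+1\}$ with
\begin{equation}\label{eq:technology}
  \PP(a_0=\theta\mid\theta,e)=\alpha_e,
  \qquad \tfrac12<\alpha_L<\alpha_H<1 .
\end{equation}
Put $\Del:=\alpha_H-\alpha_L$.

\subsection{Downstream review}

Reviewers $t=1,\dots,T$ choose actions $a_t\in\{-1,+1\}$ in order, each hoping to match the state. They expect high effort and use the same strategies whichever effort is chosen. Let $Z_T$ collect all downstream signals, randomizations and actions, and let $\PP^e$ be the law of $(\theta,a_0,Z_T)$ when actual effort is $e$.

\begin{assumption}[Downstream exogeneity]\label{ass:exogeneity}
Given $(\theta,a_0)$, the law of $Z_T$ is a kernel $K(\cdot\mid\theta,a_0)$ that does not depend on effort.
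\end{assumption}

\subsection{Records and wages}

A \emph{record} $G$ is any measurable function of $(\theta,a_0,Z_T)$. Its law under effort $e$ is $\cL^e(G)$, and its \emph{distinguishability} is
\[
  D(G):=\TV\bigl(\cL^H(G),\cL^L(G)\bigr),
  \qquad \TV(P,Q):=\sup_B|P(B)-Q(B)| .
\]
Wages take values in $[0,\wbar]$, with $\wbar<\infty$. A wage $w(G)$ implements high effort if $\EE^H[w]-\EE^L[w]\ge\kappa$, and its cost is $\EE^H[w]$. A record is \emph{feasible} if some wage on it implements high effort. The two \emph{endpoint records} are the outcome record $(\theta,a_T)$ and the process record $(a_0,a_T)$.

\section{Information content of downstream records}\label{sec:records}

Write $C:=\{a_0=\theta\}$ and $M:=\{a_0\ne\theta\}$ for the correct and mistaken branches.

\begin{theorem}[Initial-report decomposition]\label{thm:decomposition}
Under \eqref{eq:technology} and Assumption~\ref{ass:exogeneity}, the conditional laws $\nu_G^C$ and $\nu_G^M$ of any record $G$, given $C$ and given $M$, do not depend on effort. For each effort $e$ and each event $B$ in the record space,
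\begin{align}
  \cL^e(G)&=\alpha_e\nu_G^C+(1-\alpha_e)\nu_G^M,\label{eq:mixture}\\
  \PP^H(G\in B)-\PP^L(G\in B)&=\Del\bigl[\nu_G^C(B)-\nu_G^M(B)\bigr],\label{eq:gap}\\
  D(G)&=\Del\,\TV(\nu_G^C,\nu_G^M)\le\Del.\label{eq:distance}
\end{align}
\end{theorem}

The proof never computes the distribution of the state within a branch, so it applies unchanged to any prior. Below, $\PP_C$ and $\PP_M$ denote the two effort-free conditional laws of the whole experiment, and
\[
  S_T:=\PP_C(a_T=\theta),\qquad R_T:=\PP_M(a_T=\theta)
\]
are the probabilities of \emph{preservation} and \emph{repair}.

\section{Memory-1 social learning}\label{sec:memory1}

Now let reviewer $t$ observe only $a_{t-1}$ and a private signal, and let her be Bayesian. Denote by $\ell_t\in\mathbb R$ the signal's log-likelihood ratio in favor of $\theta=+1$, and define its confidence
\[
  p_t:=\frac{e^{|\ell_t|}}{1+e^{|\ell_t|}} .
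\]

\begin{assumption}[Symmetric signals]\label{ass:signals}
Given $\theta$, the signals are i.i.d.\ and independent of effort and of $a_0$. The law of $\theta\ell_t$ is the same in both states. Some signals are no stronger than the expected report: $\PP(p_t\le\alpha_H)>0$. An indifferent reviewer copies her predecessor.
\end{assumption}

Assumption~\ref{ass:exogeneity} then holds, with $Z_T$ consisting of the signals and later actions. Let $p$ have the common law of the $p_t$, and let $\rb$ be the largest point of its support.

This setting contains that of \citet{Ye2026a}, where the symmetric log-likelihood ratio is confined to $[-\Lb,\Lb]$, has no atoms, and has a continuous positive density on the interior. In that case $\PP(p\le\alpha_H)>0$ because $\alpha_H>1/2$, indifference has probability zero, and $\rb=e^{\Lb}/(1+e^{\Lb})$. Assumption~\ref{ass:signals} also permits atoms, gaps in the support, and unbounded signals.

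\subsection{The on-path belief path}

Define
\[
  r_t:=\PP^H(a_t=\theta),\qquad
  \lambda_t:=\PP(p\le r_t),\qquad
  \Pi_T:=\prod_{t=0}^{T-1}\lambda_t,
\]
so that $r_0=\alpha_H$ and $\Pi_0=1$.

\begin{lemma}[The more confident source decides]\label{lem:confidence}
Under Assumption~\ref{ass:signals}, reviewer $t+1$ chooses $\sgn\ell_{t+1}$ if $p_{t+1}>r_t$ and chooses $a_t$ otherwise. On either branch, $(\theta a_0,\theta a_T)$ is independent of $\theta$. Moreover,
\begin{equation}\label{eq:recursion}
  r_{t+1}=\EE\max\{p,r_t\},\qquad S_T-R_T=\Pi_T .
\end{equation}
\end{lemma}

Thus $\Pi_T$ is the probability that no reviewer's confidence exceeds the accuracy she inherits. Outside that event, the final action is somebody's own opinion and owes nothing to the report.

\subsection{The two regimes}

\begin{proposition}[Washout or copying]\label{prop:washout}
Suppose Assumption~\ref{ass:signals} holds. If $\alpha_H\ge\rb$, then $a_T=a_0$ almost surely for every $T$, under either effort. If $\alpha_H<\rb$, then $r_T$ increases strictly to $\rb$, the product $\Pi_T$ decreases strictly to zero, and
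\begin{equation}\label{eq:sum}
  \sum_{T\ge0}\Pi_T\le\frac{\rb-\alpha_H}{r_1-\alpha_H}<\infty .
\end{equation}
\end{proposition}

The report is called \emph{contestable} when $\alpha_H<\rb$. The bound \eqref{eq:sum} is a by-product of the proof. It says that the expected wait for the first reviewer whose confidence exceeds her inherited accuracy is at most the total gain from review divided by the first reviewer's gain.

\section{Hidden effort and endpoint evaluation}\label{sec:hidden}

Assumption~\ref{ass:signals} is in force throughout this section.

\subsection{Preservation and repair}

\begin{theorem}[Opposite monotonicity]\label{thm:monotonicity}
If $\alpha_H<\rb$, then as $T$ runs from $0$ to infinity:
\begin{enumerate}[label=(\roman*)]
\item $S_T-R_T=\Pi_T$ decreases strictly from $1$ to $0$;
\item $R_T$ increases strictly from $0$ to $\rb$;
\item $S_T+R_T-1$ increases strictly from $0$ to $2\rb-1$.
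\end{enumerate}
\end{theorem}

\subsection{Bonuses and expected costs}

Each endpoint record can be viewed as a test. The outcome record \emph{passes} if $a_T=\theta$, and the process record passes if $a_T=a_0$. A correct report passes either test with probability $S_T$. A mistaken report passes with probability
\[
  f=R_T\quad\text{(outcome record)},\qquad f=1-R_T\quad\text{(process record)}.
\]
One calculation therefore covers both.

\begin{lemma}[Endpoint contracts]\label{lem:contracts}
Either endpoint record has distinguishability $D=\Del(S_T-f)$ and is feasible if and only if $\wbar D\ge\kappa$. When it is feasible, a least-cost wage pays $\kappa/D$ for a pass and nothing otherwise, at cost
\begin{equation}\label{eq:cost}
  \frac{\kappa}{\Del}\left(\frac{S_T}{S_T-f}-(1-\alpha_H)\right).
\end{equation}
\end{lemma}

Write $b_T^\theta$ and $b_T^A$ for the required bonus $\kappa/D$ on the outcome and process records, and $C_T^\theta$ and $C_T^A$ for the least costs.

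\begin{theorem}[The repair threshold]\label{thm:repair}
If $\alpha_H<\rb$ and $T\ge1$, then
\[
  D(a_0,a_T)\ge D(\theta,a_T)
  \iff b_T^A\le b_T^\theta
  \iff R_T\ge\tfrac12 .
\]
When both records are feasible, these conditions are also equivalent to $C_T^A\le C_T^\theta$, and
\begin{equation}\label{eq:difference}
  C_T^A-C_T^\theta=-\frac{\kappa S_T(2R_T-1)}{\Del(S_T-R_T)(S_T+R_T-1)} .
\end{equation}
\end{theorem}

The better test is the one that a mistaken report passes less often. In the example of Section~\ref{sec:example}, $R_1=0.4$ and $R_2=0.559375$, so the ranking reverses at the second reviewer.

\subsection{Long-horizon duality}

\begin{theorem}[Endpoint duality]\label{thm:duality}
Fix $\kappa>0$ and $\wbar<\infty$.
\begin{enumerate}[label=(\roman*)]
\item If $\alpha_H<\rb$, then $r_T\uparrow\rb$, $\Pi_T\to0$, and $S_T,R_T\to\rb$. Furthermore,
\[
  D(\theta,a_T)=o(1/T),\qquad D(a_0,a_T)\to\Del(2\rb-1)>0 .
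\]
When $\rb=e^{\Lb}/(1+e^{\Lb})$, the second limit equals $\Del\tanh(\Lb/2)$. The outcome record is infeasible for all large $T$. The process record is feasible for all large $T$ if $\wbar\Del(2\rb-1)>\kappa$, and is infeasible for every $T$ otherwise.
\item If $\alpha_H\ge\rb$, then for every $T$ we have $a_T=a_0$ almost surely, $D(\theta,a_T)=\Del$, and $D(a_0,a_T)=0$.
\end{enumerate}
\end{theorem}

\section{Discussion}\label{sec:discussion}

\subsection{What the proofs dispense with}

For the main theorem, \citet{Ye2026a} fixes an event in the record space, writes its probability given $(\theta,a_0)$ through a section of its preimage, computes the law of $(\theta,a_0)$ on each branch, and recombines. Here the mixture is formed before any record is chosen, and those calculations disappear.

For washout, the original writes the learning map $F$ in terms of the distribution function of the log-likelihood ratio. A density identity (Lemma 6.2 there) cancels terms in $F'$. This identifies $F'(r_t)$ with the influence coefficient $\lambda_t$ and shows that $F'$ is increasing (Proposition 6.4). The convergence of $r_t$ (Corollary 6.5) and the mean value theorem then bound $\Pi_T$ (Corollary 7.2). Here $\lambda_t$ is a probability of deference from the outset. Both arguments ultimately exploit the convexity of $F$, but in the form $F(r)=\EE\max\{p,r\}$ the required inequality holds pointwise under the expectation.

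For contracts, the original appeals to general results proved by Hahn decomposition and a knapsack argument. The endpoint theorems need only the two average wages used in Lemma~\ref{lem:contracts}.

\subsection{Scope}

The memory-1 proofs depend on the uniform prior and on signal symmetry, which make a reviewer's threshold the same after either inherited action. The original paper also treats other architectures, audited intermediate nodes and asymmetric priors. Under an extra smoothness condition, it obtains the exact order $T^{-2}$ for $\Pi_T$. Those results lie outside the four theorems and are not reproved here.

\section{Conclusion}\label{sec:conclusion}

When effort acts only through a report that is equally accurate in both states, it sets the weight on two fixed review histories, and the decomposition theorem follows. In a symmetric memory-1 chain, a reviewer's deference carries forward both the analyst's effort and the previous reviewer's gain in accuracy. Those gains must run out, so the trace of effort in the outcome record vanishes whenever the first report is contestable.

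\begin{appendices}

\section{Proof for Section~\ref{sec:records}}

\begin{proof}[Proof of Theorem~\ref{thm:decomposition}]
Let $\PP_C$ be the law obtained by drawing $\theta$, setting $a_0=\theta$, and drawing $Z_T$ from $K$. Define $\PP_M$ in the same way with $a_0=-\theta$. In each state, effort $e$ selects the first rule with probability $\alpha_e$ and the second otherwise, so
\[
  \PP^e=\alpha_e\PP_C+(1-\alpha_e)\PP_M .
\]
Since $\PP_C(C)=\PP_M(M)=1$, these are the conditional laws given $C$ and $M$ under either effort. Evaluating at $\{G\in B\}$ gives \eqref{eq:mixture}, subtracting gives \eqref{eq:gap}, and taking the supremum of absolute values gives \eqref{eq:distance}.
\end{proof}

\section{Proofs for Section~\ref{sec:memory1}}

\begin{proof}[Proof of Lemma~\ref{lem:confidence}]
Put $c_t:=\theta a_t$ and $z_t:=\theta\ell_t$. Let $Q$ be any of $\PP_C$, $\PP_M$, $\PP^H$. Under $Q$ the variables $\theta,c_0,z_1,z_2,\dots$ are independent, and the law of the $z_t$ does not depend on $Q$. We show by induction that $1/2<r_t<1$ and that $c_t$ is a fixed function of $(c_0,z_1,\dots,z_t)$. This is clear for $t=0$, and it implies the independence claim in the lemma.

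Suppose it holds at $t$. Under $\PP^H$, the action $a_t$ is then right with probability $r_t$ in each state, so reviewer $t+1$ has posterior log-odds
\[
  a_t\log\frac{r_t}{1-r_t}+\ell_{t+1}.
\]
The second term is larger in absolute value exactly when $p_{t+1}>r_t$, which gives the stated rule. Hence $c_{t+1}$ equals $\sgn z_{t+1}$ if $p_{t+1}>r_t$ and equals $c_t$ otherwise, and $p_{t+1}$ is a function of $z_{t+1}$. By Bayes' rule, a signal of confidence $p>1/2$ favors the true state with probability $p$. Therefore
\begin{equation}\label{eq:step}
  Q(a_{t+1}=\theta)=\EE\bigl[p\,\1\{p>r_t\}\bigr]+\lambda_t\,Q(a_t=\theta).
\end{equation}
For $Q=\PP^H$ this reads $r_{t+1}=\EE\max\{p,r_t\}\in(1/2,1)$, which completes the induction. Subtracting \eqref{eq:step} for $\PP_M$ from \eqref{eq:step} for $\PP_C$ gives $S_{t+1}-R_{t+1}=\lambda_t(S_t-R_t)$, and $S_0-R_0=1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:washout}]
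If $\alpha_H\ge\rb$, then $p\le\alpha_H$ almost surely. So $r_t=\alpha_H$ for all $t$, and every reviewer copies.

Let $\alpha_H<\rb$. Whenever $\alpha_H\le r_t<\rb$, we have $\lambda_t>0$ by Assumption~\ref{ass:signals} and $\lambda_t<1$ by the definition of $\rb$. Then \eqref{eq:recursion} gives $r_t<r_{t+1}<\rb$. By induction, $r_t$ is strictly increasing and $\Pi_t$ is strictly decreasing. The gains
\[
  g_t:=r_{t+1}-r_t=\EE(p-r_t)^+
\]
sum to at most $\rb-\alpha_H$, so they tend to zero. The limit $r_\infty\le\rb$ satisfies $\EE(p-r_\infty)^+\le g_t$ for all $t$, and hence equals $\rb$. Finally,
\[
  g_{t+1}=\EE\bigl[\max\{p,r_{t+1}\}-\max\{p,r_t\}\bigr]\ge\lambda_t g_t ,
\]
because the integrand is nonnegative and equals $g_t$ when $p\le r_t$. Thus $\Pi_T\le g_T/g_0\to0$, and summing gives \eqref{eq:sum}.
\end{proof}

\section{Proofs for Section~\ref{sec:hidden}}

\begin{proof}[Proof of Theorem~\ref{thm:monotonicity}]
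By \eqref{eq:mixture}, $r_T=\alpha_HS_T+(1-\alpha_H)R_T$. Together with $S_T-R_T=\Pi_T$, this gives
\[
  R_T=r_T-\alpha_H\Pi_T,\qquad
  S_T+R_T-1=2r_T-1-(2\alpha_H-1)\Pi_T .
\]
Since $\alpha_H>1/2$, all three claims follow from Proposition~\ref{prop:washout}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:contracts}]
By Lemma~\ref{lem:confidence}, on either branch $\theta$ is a fair coin independent of $(\theta a_0,\theta a_T)$. So is $a_0=\theta\cdot\theta a_0$. The pair $(\theta a_0,\theta a_T)$ determines both test results, so each endpoint record is equivalent to its test result together with an independent fair coin. Theorem~\ref{thm:decomposition} therefore gives $D=\Del|S_T-f|$. Also $f\le S_T$: this follows from Theorem~\ref{thm:monotonicity} if $\alpha_H<\rb$, and from $(S_T,R_T)=(1,0)$ otherwise.

Given any wage, let $w_1,w_0\in[0,\wbar]$ be its averages over the coin after a pass and after a failure. The incentive constraint is $D(w_1-w_0)\ge\kappa$. It can be met exactly when $\wbar D\ge\kappa$, and most cheaply by $w_0=0$ and $w_1=\kappa/D$. Multiplying $\kappa/D$ by the high-effort pass probability $S_T-(1-\alpha_H)(S_T-f)$ gives \eqref{eq:cost}.
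\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:repair}]
By Theorem~\ref{thm:monotonicity}, $f<S_T$ for both records. In Lemma~\ref{lem:contracts}, distinguishability falls strictly with $f$, while the bonus and the cost rise strictly. Each comparison thus reduces to $1-R_T\le R_T$. Subtracting the two values of \eqref{eq:cost} gives \eqref{eq:difference}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:duality}]
By Lemma~\ref{lem:contracts},
\[
  D(\theta,a_T)=\Del(S_T-R_T),\qquad D(a_0,a_T)=\Del(S_T+R_T-1),
\]
and a record is feasible exactly when $\wbar D\ge\kappa$. In case (ii), Proposition~\ref{prop:washout} gives $a_T=a_0$, so $(S_T,R_T)=(1,0)$.

In case (i), the limits come from Proposition~\ref{prop:washout} and Theorem~\ref{thm:monotonicity}. Since $\Pi_T$ is decreasing and summable, $T\Pi_T\le2\sum_{t>T/2}\Pi_t\to0$. The feasibility claims follow because $D(\theta,a_T)$ tends to zero, while $D(a_0,a_T)$ tends to $\Del(2\rb-1)$ and stays strictly below it. Lastly, $2e^{\Lb}/(1+e^{\Lb})-1=\tanh(\Lb/2)$.
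\end{proof}

\end{appendices}

\begin{thebibliography}{9}

\bibitem[Acemoglu et~al.(2011)]{Acemoglu2011}
Daron Acemoglu, Munther A. Dahleh, Ilan Lobel, and Asuman Ozdaglar.
Bayesian learning in social networks.
\emph{Review of Economic Studies}, 78(4):1201--1236, 2011.

\bibitem[\c{C}elen and Kariv(2004)]{CelenKariv2004}
Bo\u{g}a\c{c}han \c{C}elen and Shachar Kariv.
Observational learning under imperfect information.
\emph{Games and Economic Behavior}, 47(1):72--86, 2004.

\bibitem[Grossman and Hart(1983)]{GrossmanHart1983}
Sanford J. Grossman and Oliver D. Hart.
An analysis of the principal-agent problem.
\emph{Econometrica}, 51(1):7--45, 1983.

\bibitem[Hart and Holmstr\"om(1987)]{HartHolmstrom1987}
Oliver Hart and Bengt Holmstr\"om.
The theory of contracts.
In T. Bewley, editor, \emph{Advances in Economic Theory: Fifth World Congress}. Cambridge University Press, 1987.

\bibitem[Lobel et~al.(2007)]{Lobel2007}
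Ilan Lobel, Daron Acemoglu, Munther Dahleh, and Asuman Ozdaglar.
Preliminary results on social learning with partial observations.
In \emph{Proceedings of ValueTools}, 2007.

\bibitem[Moser(1956)]{Moser1956}
Leo Moser.
On a problem of Cayley.
\emph{Scripta Mathematica}, 22:289--292, 1956.

\bibitem[Ye(2026a)]{Ye2026a}
Siming Ye.
Washed out by the crowd? Accountability under sequential review.
arXiv:2607.02278, version of July 2026.

\bibitem[Ye(2026b)]{Ye2026b}
Siming Ye.
Incentivizing work to be reviewed.
arXiv:2607.02278, revision of December 2026.

\end{thebibliography}
\end{document}
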